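# The Optimal Key Length of Undetectable Quantum Key Distribution over Nearly Lossless Bosonic Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order, how much secret key can be generated undetectably over a bosonic line of vanishing loss, in the model of Tahmasbi and Bloch. In this model, $n$ modes cross a fixed, trusted, noisy probe and then fall under the control of an adversary, to whom the ensuing public discussion must look like uniform noise. Let $f$ be the loss of the honest line, and let $T_n=\Theta(\sqrt n)$ be an explicit photon budget set by the probe and by the trace-norm covertness level. When $f\to0$ and the error and leakage vanish, the optimal net key length is
$$(1+o(1))\,T_n\log\frac1{f+n^{-1/4}} .$$
A lossless line therefore yields $\frac14T_n\log n$, half of what is achievable when the line is known to be untouched. The converse covers entangled inputs, seeds of any length, and interactive discussion after the transmission. It also shows that every fixed positive loss limits the net key to $O(\sqrt n)$. The matching protocol is covert and secure against coherent attacks. It needs a quantum memory at the transmitter but no pre-shared entanglement.

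## I. Introduction

Quantum key distribution (QKD) lets Alice and Bob expand a secret key over a channel controlled by an adversary, Eve [1]. They test the channel instead of trusting it. For standard protocols, the statistical imprecision of this test affects only lower-order terms of the key length [2].

Covertness adds the requirement that Eve cannot tell whether the protocol is running. It typically limits the number of transmitted bits to the square root of the number $n$ of channel uses [3,4]. Pre-shared entanglement raises this limit to order $\sqrt n\log n$ [5,6]. The first covert QKD protocols consumed more key than they produced [7]. Covert key expansion of order $\sqrt n$ was later obtained over known channels [8,9] and against a classical active warden [10]. Recent results on covert secrecy and entanglement generation also concern known channels and the order $\sqrt n$ [11,12].

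The closest work is that of Tahmasbi and Bloch [13], who consider an unknown quantum attack. They show that covert QKD is impossible unless a first portion of the channel, the *probe*, escapes Eve's control. Given a probe, they combine pulse-position modulation (PPM) with multi-level coding to obtain a key of order $\sqrt n$ over nearly noiseless bosonic lines, against attacks that treat all PPM symbols alike. They ask for tighter bounds on Eve's information, and they give no upper bound on the key when a probe is present.

We show how far these results can be improved when the probe is fixed and the loss $f$ of the line is small. The optimal key per photon is asymptotic to $\log(1/(f+n^{-1/4}))$ as $f\to0$ and $n\to\infty$. On a lossless line, the key length of [13] can thus be increased by a factor of order $\log n$, and by no more. At any fixed positive loss, no protocol improves on the order $\sqrt n$. The term $n^{-1/4}$ is the precision with which $\sqrt n$ photons can measure a loss. Eve can tap a slightly smaller fraction of the light without being noticed, and the public discussion must then look independent of what she has tapped. Parameter estimation therefore enters the key length at first order.

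The protocol keeps the PPM sub-blocks and the use of hashing for covertness from [13]. It adds reverse reconciliation with a quantum memory [14], the conversion of correlation into displacement by heterodyne detection [15], and a sampling argument in the style of [16]. The converse compares the protocol with its execution on a product state, as in [17], and uses reverse hypercontractivity, whose value for converses is known from [18]. Its main new ingredient is an operator inequality for a weak tap (Lemma 1).

All results are asymptotic. We do not determine the exact constant at a fixed positive loss.

## II. Notation

Logarithms are natural, and lengths are in nats unless stated otherwise. We write $\Phi$ for the standard normal distribution function and $\rho^{\rm unif}$ for a uniform classical state. The law $\mathcal{CN}(v)$ is that of a centered circular complex Gaussian vector with independent coordinates of variance $v$. The thermal state with mean photon number $x$ is $\rho_x$. Its entropy is $g(x)=(x+1)\log(x+1)-x\log x$, and its purification $\Psi_x$ is the two-mode squeezed vacuum.

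Let $\mathcal G_{\eta,x}$ be the Gaussian channel that maps a coherent state $|\alpha\rangle$ to $\rho_x$ displaced by $\sqrt\eta\,\alpha$. Thus $\mathcal G_{\eta,0}$ is pure loss, $\mathcal G_{1,x}$ is additive noise, and $\mathcal G_{1+x,x}$ is a quantum-limited amplifier. These channels commute with phase rotations and satisfy
$$\mathcal G_{\eta',x'}\circ\mathcal G_{\eta,x}=\mathcal G_{\eta'\eta,\;\eta'x+x'}.\tag{1}$$

## III. Covert QKD Setup

Fix $\tau\in(0,1]$, $N>0$, $\bar n\ge0$ and $\delta\in(0,2)$. The probe is $\mathcal G_{\tau,N}$ and the idle input is the vacuum. The honest line is $\mathcal G_{1-f,f\bar n}$, a beam splitter with loss $f=f_n\in[0,1]$ and a thermal environment. In the notation of [13], $\tau=\tau_E$, $N=(1-\tau_E)\bar n_E$ and $f=1-\tau_N$.

Alice and Bob share a secret seed $R$, uniform on a set of size $e^{K_0}$. Depending on $R$, Alice prepares any state of a memory $A$ and $n$ modes, and sends the modes through the probe. An *attack* is any channel from the probe output $Q^n$ to Bob's modes $B^n$ and Eve's system $E$.

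Alice and Bob then perform finitely many rounds of local quantum operations and authenticated public communication, with a transcript $C$ in a finite set. They output $S_A,S_B\in\mathcal S\cup\{\perp\}$, where $|\mathcal S|=e^K$ and $\perp$ means abort. Let $S$ equal $S_A$ if $S_A\ne\perp$, and a fresh uniform element of $\mathcal S$ otherwise. The final state $\sigma$ must satisfy four requirements.

1. *Correctness:* $\mathbb P(S_A\neq S_B)\le\epsilon$ for every attack.
2. *Secrecy:* $\|\sigma_{SCE}-\rho_S^{\rm unif}\otimes\sigma_{CE}\|_1\le\epsilon$ for every attack.
3. *Covertness:* $\|\sigma_{CE}-\rho_C^{\rm unif}\otimes\rho_E^0\|_1\le\delta$ for every attack, where $\rho_E^0$ is Eve's state under the same attack when Alice is idle.
4. *Robustness:* $\mathbb P(S_A=\perp)\le\epsilon$ on the honest line.

These are the criteria of [13], except that we weight correctness and secrecy by the probability of not aborting, as is usual in QKD. A sequence of protocols is *admissible* if it meets them for all large $n$ with $\epsilon=\epsilon_n\to0$. Its *net key length* is $K-K_0$.

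Define
$$G=1+N,\qquad \kappa=\frac\tau G,\qquad s=2\Phi^{-1}\!\Big(\frac12+\frac\delta4\Big),\qquad T=T_n=s\sqrt{\frac{nN}{G}} .$$
By (1), the probe is the pure loss $\mathcal G_{\kappa,0}$ followed by the amplifier $\mathcal A=\mathcal G_{G,N}$, a standard decomposition [19]. Note that $0<\kappa<1$. We will see that $T$ is the number of photons that covertness allows to reach the amplifier.

**Theorem 1.** *Suppose that $f_n\to0$. Some admissible sequence has net key length*
$$K-K_0=(1+o(1))\,T_n\log\frac1{f_n+n^{-1/4}},$$
*and no admissible sequence exceeds this value by more than a factor $1+o(1)$.*

The upper bound follows from Theorem 2 below. The lower bound follows from Theorem 3 by letting $\xi\to0$ slowly.

## IV. Role of the Unknown Attack

The converse holds at every loss.

**Theorem 2.** *Let $f_n\in[0,1]$ and $\bar f=\max\{f_n,\ n^{-1/4}/\log n\}$. Every admissible sequence satisfies*
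$$K-K_0\le(1+o(1))\,T_n\log\frac{G\,(2+\bar fN)}{\bar fN^2}.\tag{2}$$

*Proof.* See Appendix A. ∎

The proof rests on the following lemma. A *tap of strength $f$* mixes each mode with vacuum on a beam splitter of reflectivity $f$ and heterodynes the reflected light. Suppose that $\mathcal A^{\otimes n}(\varphi)$ is tapped. Let $\Gamma_z(\varphi)$ be the unnormalized state of the transmitted light for the outcome $z\in\mathbb C^n$, so that $\operatorname{tr}\Gamma_z(\varphi)$ is the density of $z$. For the vacuum input, $z$ has law $\mathcal{CN}(1+fN)$.

**Lemma 1.** *Let $f\in(0,1]$, and let $\varphi$ be an $n$-mode state with at most $t$ photons in total. There is a continuous function $h_\varphi>0$ on $\mathbb C^n$, with mean one under $\mathcal{CN}(1+fN)$, such that*
$$\int\frac{\Gamma_z(\varphi)}{h_\varphi(z)}\,dz\ \le\ L\,\rho_{(1-f)N}^{\otimes n},\qquad L=\Big(\frac{G(2+fN)}{fN^2}\Big)^{t}.\tag{3}$$

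*Proof.* See Appendix B. ∎

A large value of $h_\varphi(z)$ is evidence for Eve that Alice is active. Inequality (3) says that, in the absence of such evidence, no measurement outcome of Bob is much more than $L$ times as likely as it is for an idle input. The constant $L$ does not depend on the number of modes, although $t$ photons can be placed in $n$ modes in $\binom{n+t-1}{t}$ ways.

**Remark 1.** Theorem 2 also covers classical public messages sent before the transmission, as in [13]. The attack in Appendix A ignores such messages. Alice can therefore sample them from their law given $R$ and publish them afterwards, with each party preparing its local state conditionally on them. This leaves the final state unchanged.

## V. Protocol Description

Alice spreads her photons over secretly chosen *active* modes, with mean photon number $\mu$ in each. Reverse reconciliation extracts about $\log(1/\mu)$ nats for each photon that reaches the amplifier, which favors a small $\mu$. However, every active mode can leak an amount of roughly
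$$\nu=f+n^{-1/4}$$
to Eve. We therefore choose $\mu$ slightly larger than $\nu$. Reconciling only the active modes avoids the obstacle to reverse reconciliation noted in [13, Remark 2].

**Theorem 3.** *For every $\xi\in(0,1/7)$ there is an $f_0>0$, depending only on $\xi,\tau,N,\bar n,\delta$, with the following property. If $f_n\le f_0$ for all large $n$, then there is an admissible sequence with $K_0=O(\sqrt n)$ and, for all large $n$,*
$$K-K_0\ge(1-7\xi)\,T_n\log\frac1{f_n+n^{-1/4}}.$$

Throughout Sections V and VI, we take $f_0$ small and $n$ large, so that $\nu$ is as small as needed. Constants in $O(\cdot)$ may depend on $\xi,\tau,N,\bar n,\delta$ only. Terms $o(1)$ vanish as $n\to\infty$, uniformly over attacks.

*Parameters.* Fix a power of two $w\ge1/\xi$. We use $\ell=\lfloor n/(wm)\rfloor$ groups, each made of $w$ sub-blocks of $m$ modes, and leave any remaining modes idle. Set
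$$\mu=\frac{(1-\xi)T}{\kappa w\ell},\qquad \vartheta=\nu^{1-\xi/2},\qquad N'=N+\tau\mu,\qquad G'=1+N',\qquad \chi=\frac{\tau\mu}{N'} .$$
Choose $m$ to be a power of two for which $\nu^{1-\xi}\le\mu\le3\nu^{1-\xi}$. This is possible because $m=1$ gives $\mu=O(n^{-1/2})$, and doubling $m$ multiplies $\mu$ by $2+o(1)$. Then
$$\ell\mu=\Theta(\sqrt n),\qquad \ell=O(n^{3/4}),\qquad \vartheta^2\sqrt n\ge n^{\xi/4},\qquad f\le\nu^{\xi/2}\vartheta .\tag{4}$$

We need two quantizers, both obtained from sufficiently fine grids of Gaussian quantiles.

- The *key quantizer* has a fixed number $q=q(\xi)$ of cells that are equiprobable for $Z\sim\mathcal{CN}(1)$, and satisfies $\mathbb E|\mathbb E[Z\mid\text{cell}]|^2\ge1-\xi$.
- The *test quantizer* maps $x\sim\mathcal{CN}(\tau\mu)$ to a representative $\hat x$ with $\mathbb E|x-\hat x|^2\le n^{-3}$. Its cells are equiprobable, and their number is a power of two.

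*Step 1: state distribution.* Alice picks one active mode uniformly in each sub-block. In each group she labels one active mode, chosen uniformly, as a *test mode*. The other $\ell'=(w-1)\ell$ active modes are *key modes*. In a test mode she sends $|x_i/\sqrt\tau\rangle$, with $x_i\sim\mathcal{CN}(\tau\mu)$. In a key mode she sends half of $\Psi_\mu$ and stores the other half, $A_i$. Bob heterodynes all modes and obtains outcomes $y_i$.

*Step 2: announcement.* The positions, the labels and the cells of the $x_i$ form a uniform bit string $\Theta$, which we view as an element of a binary field. Alice draws a uniform nonzero field element $u$. She publishes $u$ and $u\Theta$, after one-time padding the last $r$ bits of $u\Theta$ with the seed. Here $r=O(\sqrt n)$ is fixed in Lemma 2. We call this message $C'$. Bob recovers $\Theta$ from it.

*Step 3: test.* Let $\langle\cdot\rangle$ denote the average over the $\ell$ test modes. The test *passes* if
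$$\big|\langle|y|^2\rangle-G'\big|\le\vartheta\qquad\text{and}\qquad \chi^{-1}\langle\operatorname{Re}(\bar y\hat x)\rangle\ge N'-\vartheta.\tag{5}$$

*Step 4: reconciliation.* For each key mode, let $Y_i$ be the cell of $y_i/\sqrt{G'}$, and write $\mathbf Y=(Y_i)$. Bob publishes independent two-universal hash functions $F_1,F_2,F_3$, with ranges of $r_1,r_2,r_3$ bits. If the test passes, he publishes $F_1(\mathbf Y)$ and $F_2(\mathbf Y)$. Otherwise he publishes uniform strings of the same lengths. Alice measures her memory to compute an estimate $\hat{\mathbf Y}$ from $F_1$ and $F_1(\mathbf Y)$. She then checks that $F_2(\hat{\mathbf Y})=F_2(\mathbf Y)$.

*Step 5: output.* Each party sends the result of its check, padded with a fresh seed bit. If both checks succeed, the keys are $F_3(\hat{\mathbf Y})$ and $F_3(\mathbf Y)$. Otherwise both parties abort.

Up to rounding, the hash lengths are given by
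$$r_1\log2=\ell'\,\mathbb H(Y|A)+\sqrt n,\qquad r_2\log 2=\sqrt n,$$
$$K=r_3\log2=\ell'(\log q-\mu)-(r_1+r_2)\log2-\sqrt n,\tag{6}$$
where $\mathbb H(Y|A)$ is evaluated for one key mode on the honest line.

## VI. Protocol Analysis

We use two known results on hashing, which are stated as Propositions 1 and 2 in Appendix C.

### A. Covertness

We first treat the optical signal together with Alice's announcement. The later messages are treated in Lemma 4.

**Lemma 2.** *There are $r=O(\sqrt n)$ and a constant $\delta'<\delta$ such that, for every attack,*
$$\|\sigma_{C'E}-\rho_{C'}^{\rm unif}\otimes\rho_E^0\|_1\le\delta'+o(1).$$

*Proof.* The message $C'$ does not depend on the attack. By monotonicity of the trace norm, we may take $E=Q^n$.

Let $\mathcal Q(\rho)=\operatorname{tr}(\rho^2\rho_N^{-1})$, which is convex in $\rho$. Gaussian calculations give
$$\mathcal Q(\rho_{N'})=\frac{NG}{NG-\tau^2\mu^2},\qquad \mathcal Q(\rho_N\text{ displaced by }x)=e^{(1/N+1/G)|x|^2}.\tag{7}$$
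Given $\Theta$, the probe output $\rho^\Theta$ is a product state. Its factors are $\rho_N$ on idle modes, $\rho_{N'}$ on key modes, and averages of displaced thermal states over a cell on test modes. By (7) and convexity,
$$\mathbb E\operatorname{tr}\big[(\rho^\Theta)^2(\rho_N^{\otimes n})^{-1}\big]\le(1+O(\mu))^{w\ell}=e^{O(\sqrt n)}.$$
The unpadded bits of $u\Theta$ are a two-universal hash of $\Theta$, and the padded bits are independent and uniform. Proposition 1 therefore gives
$$\|\sigma_{C'Q^n}-\rho^{\rm unif}_{C'}\otimes\sigma_{Q^n}\|_1\le\big(2^{-r}e^{O(\sqrt n)}\big)^{1/2}.$$
This is $o(1)$ for a suitable $r=O(\sqrt n)$. The string $\Theta$ is long enough, since it has at least $w\ell\log_2m$ bits and $m\to\infty$.

It remains to compare $\sigma_{Q^n}$ with $\rho_N^{\otimes n}$. Both are diagonal in the Fock basis, because every active mode has average state $\rho_{N'}$. Let $\Lambda(k)$ be the likelihood ratio of $\rho_{N'}$ to $\rho_N$ at photon number $k$. The likelihood ratio of the $j$th sub-block is $1+\Delta_j$, where $\Delta_j$ is the average of $\Lambda-1$ over its $m$ modes.

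Under the idle law, the $\Delta_j$ are i.i.d. and centered. By (7), their total variance is
$$s_n^2=\frac{w\ell}{m}\cdot\frac{\tau^2\mu^2}{NG-\tau^2\mu^2}=(1-\xi)^2s^2\big(1+O(\mu^2)+o(1)\big)\le(1-\xi/2)^2s^2 .$$
Since $|\Lambda(k)-1|\le O(\mu)(k+1)e^{O(\mu)k}$, we also have
$$\sum_j\mathbb E\Delta_j^4=O(\ell\mu^4/m^2)=O(1/\ell).$$
It follows that $\max_j|\Delta_j|\to0$ and $\sum_j\Delta_j^2-s_n^2\to0$ in probability. By Lyapunov's theorem, $\sum_j\log(1+\Delta_j)$ is asymptotically normal with mean $-s_n^2/2$ and variance $s_n^2$. Hence
$$\|\sigma_{Q^n}-\rho_N^{\otimes n}\|_1=2\,\mathbb E\Big(1-\prod_j(1+\Delta_j)\Big)_+=4\Phi(s_n/2)-2+o(1).$$
The claim follows because $\delta=4\Phi(s/2)-2$. ∎

### B. Security

The test limits Eve's information to $\mu$ nats per key mode, whatever the attack.

**Lemma 3.** *For every attack, the subnormalized state of $\mathbf YC'E$ on the event that the test passes is within $o(1)$ in trace norm of a subnormalized state $\omega$ with*
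$$\omega_{\mathbf YC'E}\le e^{-\ell'(\log q-\mu)}\,\mathbf 1_{\mathbf Y}\otimes\sigma'_{C'E}\tag{8}$$
*for some state $\sigma'$. The approximation holds jointly with Alice's memory.*

*Proof.* **An equivalent source.** Condition on the active positions. Replace the source and probe of each active mode by a copy of $\Psi_{N'}$, of which one half goes to Eve and the other half, $P_i$, stays in the laboratory.

For a key mode, $\Psi_{N'}$ purifies the probe output, so $A_i$ can be produced from $P_i$ by a channel. For a test mode, heterodyne $P_i$ with outcome $\alpha_i$. This prepares the coherent state with amplitude $\beta_i=\sqrt{N'/G'}\,\bar\alpha_i\sim\mathcal{CN}(N')$. Then set
$$x_i=\chi(\beta_i+\zeta_i),\qquad \zeta_i\sim\mathcal{CN}(N/\chi)\text{ independent of everything else.}$$
With this choice $x_i\sim\mathcal{CN}(\tau\mu)$, and $\beta_i-x_i\sim\mathcal{CN}(N)$ is independent of $x_i$, as in the actual protocol. These operations commute with the attack. We may therefore draw the labels and perform the operations after it.

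**Two error counters.** Let $p,b$ be the annihilation operators of a pair $P_iB_i$. Then
$$d=\sqrt{G'}\,b-\sqrt{N'}\,p^\dagger,\qquad d'=\sqrt{G'}\,p-\sqrt{N'}\,b^\dagger$$
are two independent modes whose joint vacuum is $\Psi_{N'}$. For a test pair, define
$$D_i=\big|\sqrt{G'}y_i-\sqrt{N'}\bar\alpha_i\big|^2-G'=G'\big(|y_i-\beta_i|^2-1\big),$$
$$D_i'=\big|\sqrt{G'}\alpha_i-\sqrt{N'}\bar y_i\big|^2-G'=D_i+|\alpha_i|^2-|y_i|^2 .$$
Heterodyne detection measures $y=b+c_1^\dagger$ and $\alpha=p+c_2^\dagger$, with ancillas $c_1,c_2$ in the vacuum. Thus $\sqrt{G'}y-\sqrt{N'}\bar\alpha=d+c^\dagger$, where the mode $c=\sqrt{G'}c_1-\sqrt{N'}c_2^\dagger$ is in the state $\rho_{N'}$. This is a heterodyne measurement of $d$ with added noise $\mathcal{CN}(N')$.

By phase invariance, the POVM of $D_i$ is a function of $d^\dagger d$. When $d^\dagger d=k$, the variable $D_i$ has mean $k$ and variance
$$(k+1)(1+2N')+N'^2\le G'^2(k+1).$$
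The same statements hold for $D_i'$ and $d'$.

**Passing makes both counters small.** We use three estimates.

- By Chebyshev's inequality and (4), $|\langle|\beta|^2\rangle-N'|\le\vartheta$ with probability $1-o(1)$.
- Given outcomes $y_i$ that satisfy the first condition in (5), $\langle\operatorname{Re}(\bar y\zeta)\rangle$ is centered with variance $O(1/(\chi\ell))=O(n^{-1/2})=o(\vartheta^2)$.
- With probability at least $1-1/n$, we have $\langle|\hat x-x|^2\rangle\le n^{-2}$. Under the first condition in (5), Cauchy–Schwarz then shows that replacing $\hat x$ by $x$ changes the second statistic by $O(n^{-3/4})=o(\vartheta)$.

Outside an event of probability $o(1)$, passing therefore implies $\langle\operatorname{Re}(\bar y\beta)\rangle\ge N'-2\vartheta$, and hence $\langle|y-\beta|^2\rangle\le1+6\vartheta$. Since $|\alpha|^2=G'|\beta|^2/N'$, it also implies
$$\langle D\rangle\le c_0\vartheta\quad\text{and}\quad\langle D'\rangle\le c_0\vartheta\tag{9}$$
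for a constant $c_0$.

**Sampling.** Imagine measuring $d^\dagger d$ on all key pairs. The joint law of these outcomes and the $D_i$ is unchanged if we first measure $d^\dagger d$ on all active pairs and then draw the labels. Fix the outcomes $k_i$, and suppose that more than $4wc_0\vartheta\ell$ of them are nonzero.

The number of test pairs with $k_i\ne0$ is then a sum of independent Bernoulli variables with total mean at least $4c_0\vartheta\ell$. So $\Sigma=\sum_{\rm test}k_i$ is at least $2c_0\vartheta\ell$ with probability $1-o(1)$. In that case, Chebyshev's inequality gives
$$\mathbb P\big(\langle D\rangle\le c_0\vartheta\big)\le\frac{4G'^2(\Sigma+\ell)}{\Sigma^2}=O\Big(\frac1{\vartheta^2\ell}\Big)=o(1).$$
The same argument applies to $d'$.

For a set $I$ of key pairs, let $\Pi_I$ project each pair outside $I$ onto $\Psi_{N'}$ and each pair in $I$ onto its orthogonal complement. Put $k^*=\lfloor8wc_0\vartheta\ell\rfloor$ and $\Pi=\sum_{|I|\le k^*}\Pi_I$. The two number operators commute. By (9) and a union bound, the probability of passing while lying outside $\Pi$ is $o(1)$. By the gentle measurement lemma, the subnormalized passing state $\rho$ of the key pairs and $C'E$ is within $o(1)$ of $\Pi\rho\Pi$. Let $\omega$ be the state obtained from $\Pi\rho\Pi$ by measuring $\mathbf Y$.

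**The operator bound.** Let $M$ be the number of sets $I$ with $|I|\le k^*$. The pinching inequality gives
$$\Pi\rho\Pi\le M\sum_{|I|\le k^*}\Pi_I\rho\Pi_I.$$
In the term indexed by $I$, each pair outside $I$ is in the pure state $\Psi_{N'}$. Its $Y_i$ is therefore uniform and independent of the other $Y_j$ and of $C'E$. Hence
$$\omega_{\mathbf YC'E}\le Mq^{-(\ell'-k^*)}\,\mathbf 1_{\mathbf Y}\otimes\sigma'_{C'E}$$
for some state $\sigma'$. Finally,
$$\log M+k^*\log q=O\big(\ell'\vartheta\log(1/\vartheta)\big)\le\ell'\mu$$
for small $\nu$, because $\vartheta/\mu\le\nu^{\xi/2}$. Averaging over the positions gives (8). ∎

**Lemma 4.** *For large $n$, the protocol meets requirements 1–3 with $\epsilon=o(1)$.*

*Proof.* The parties abort together. Since $\hat{\mathbf Y}$ is computed without $F_2$, they accept different strings with probability at most $2^{-r_2}$. This proves correctness.

For covertness, apply Proposition 1 to (8) with the hash $(F_1,F_2)$. When the test passes, Bob's message is within $o(1)$ of being uniform and independent of $C'E$. When it fails, this holds exactly. The function $F_3$ and the padded flags are also uniform and independent. With Lemma 2, the covertness distance is at most $\delta'+o(1)\le\delta$.

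For secrecy, run the rest of the protocol on $\omega$. Adding $F_1$, $F_2$ and their values to Eve's system multiplies the constant in (8) by at most $2^{r_1+r_2}$. Restricting to the event that Alice also accepts can only decrease the operator, and this event does not involve $F_3$. By (6) and Proposition 1, $F_3(\mathbf Y)$ is secret on this event up to an error $O(e^{-\sqrt n/2})$. Lemma 3 and correctness transfer this conclusion to $S_A$. ∎

### C. Robustness and Key Length

*Proof of Theorem 3.* On the honest line, the test pairs $(x_i,y_i)$ are i.i.d. Gaussian, with
$$\mathbb E|y|^2=G'':=1+(1-f)N'+f\bar n,\qquad \chi^{-1}\mathbb E\operatorname{Re}(\bar yx)=\sqrt{1-f}\,N'.$$
These means differ from $G'$ and $N'$ by $O(f)$, which is at most $\vartheta/4$ for small $\nu$. The two empirical averages have variance $O(1/(\ell\mu))=o(\vartheta^2)$, and quantization contributes $o(\vartheta)$ as before. So the test passes with probability $1-o(1)$.

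By (4), $\sqrt{\ell'\log n}=o(\sqrt n)$. Proposition 2 then shows that Alice decodes correctly with probability $1-o(1)$. Together with Lemma 4, this proves admissibility.

By (6) and $\mathbb H(Y)\le\log q$,
$$K-K_0\ge\ell'\,\mathbb I(Y;A)-O(\sqrt n).\tag{10}$$
Let $a$ be the annihilation operator of one stored mode. Given $y$, its mean is $\sqrt{(1-f)\tau\mu(1+\mu)}\ \bar y/G''$. Let $\mu_1$ be the expected squared modulus of its mean given $Y$. As $\nu\to0$, both $G'$ and $G''$ tend to $G$. By the choice of the key quantizer and by continuity, for small $\nu$,
$$\mu_1=\frac{(1-f)\tau\mu(1+\mu)}{G''^2}\ \mathbb E\big|\mathbb E[y\mid Y]\big|^2\ge(1-3\xi)\kappa\mu .$$

Displacements preserve entropy, and thermal states maximize entropy at a given energy. By concavity of $g$, it follows that $\mathbb H(A|Y)\le g(\mu-\mu_1)$. Since $\mathbb H(A)=g(\mu)$,
$$\mathbb I(Y;A)\ge\mu_1\,g'(\mu)\ge(1-3\xi)\,\kappa\mu\log\frac1\mu .\tag{11}$$
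We also have $\ell'\kappa\mu\ge(1-\xi)^2T$ and $\log(1/\mu)\ge(1-\xi)\log(1/\nu)-\log3$. Substituting into (10) gives
$$K-K_0\ge(1-6\xi)\,T\log\frac1\nu-O(T)\ge(1-7\xi)\,T\log\frac1\nu$$
for small $\nu$. ∎

**Remark 2.** The factor $\frac14$ on a lossless line is caused by the unknown attack. Suppose that the line is known to be untouched, while the optical signal must still satisfy $\|\sigma_{Q^n}-\rho_N^{\otimes n}\|_1\le\delta$. Alice can then skip the test and use all $n$ modes as key modes, with $\mu=(1-\xi)T/(\kappa n)$. The second half of the proof of Lemma 2 applies with $m=1$, and $\mathbf Y$ is exactly uniform. Inequality (11) and Propositions 1 and 2, with error $1/\log n$, give a key of length $(\frac12-O(\xi))T\log n$. The coefficient $\frac12$ per photon reaching the amplifier is also that of entanglement-assisted covert communication [5].

### D. Example

For a fixed loss $f>0$, let $\mathsf C(f)$ be the supremum of $\liminf_n(K-K_0)/T_n$ over admissible sequences. Theorems 2 and 3 show that $\mathsf C(f)$ is finite, and that $\mathsf C(f)/\log(1/f)\to1$ as $f\to0$. For a loss $f_n=n^{-a}$ with $a>0$, the optimal net key length is asymptotic to $\min\{a,\frac14\}\,T_n\log n$. Reducing the loss below $n^{-1/4}$ brings no further gain at first order.

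The probe considered in [13] has $\tau_E=0.9994$ and $\bar n_E=11$, so $N=0.0066$. With $\delta=0.1$, we get $T_n\approx0.0102\sqrt n$. At one percent loss, no admissible sequence produces more than about $0.23\sqrt n$ net bits. On a lossless line, the optimum is asymptotically about $0.0025\sqrt n\log_2n$ bits.

## Appendix A: Proof of Theorem 2

Fix $\xi>0$. We construct a single attack that rarely causes an abort when Alice sends few photons, and that exposes her if she sends many photons or extracts too long a key.

**1. The attack.** Eve performs three operations.

(a) She measures the total photon number $\hat n$ of $Q^n$ unsharply, with Kraus operators $(2\pi v^2)^{-1/4}e^{-(u-\hat n)^2/(4v^2)}$ and $v=n^{1/3}$. The outcome $U$ is distributed as $\hat n$ plus a normal noise of variance $v^2$. If $U$ is ignored, this operation is the rotation $e^{i\theta\hat n}$ by a centered normal angle $\theta$ of variance $1/(4v^2)$.

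(b) She applies a tap of strength $\bar f$, with outcome $Z$.

(c) If $\bar f=f$, she applies $\mathcal G_{1,f\bar n}$ to each transmitted mode. Otherwise she applies $\mathcal G_{1,\bar fN}$ and then the honest channel.

She keeps $E=(U,Z)$.

**2. Photon numbers.** Dilate the pure-loss part of the probe by the isometry $V$ that fixes the vacuum and maps $a_j^\dagger\mapsto\sqrt\kappa\,a_j^\dagger+\sqrt{1-\kappa}\,l_j^\dagger$. Let $J$ be the number of photons lost to the modes $l_j$, and let $X$ be the number that reach the amplifier. Measuring $J$ does not affect the protocol. Define
$$j_0=(1+2\xi)\frac{1-\kappa}\kappa T,\qquad \mathsf{Low}=\{J\le j_0\},\qquad t=\lfloor(1+3\xi)T\rfloor .$$
We claim that, for every input,
$$\mathbb P(\mathsf{Low},\,X>t)=O(1/T),\qquad \mathbb P\big(\mathsf{Low}^c,\,X<(1+\xi)T\big)=O(1/T).\tag{12}$$
Given $W=X+J$, the variable $X$ is binomial with parameters $W$ and $\kappa$. So $\kappa J-(1-\kappa)X$ is centered with variance at most $W$. On either event in (12), its modulus is at least a positive constant times $\max\{W,T\}$. Chebyshev's inequality proves the claim.

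**3. On $\mathsf{Low}$, the attack goes unnoticed.** We show that
$$\mathbb P(\mathsf{Low},\,S_A=\perp)=o(1).\tag{13}$$
Set $\kappa'=\kappa$ if $\bar f=f$, and $\kappa'=(1-\bar f)\kappa$ otherwise. In both cases $T(\kappa-\kappa')^2=o(1)$. By (1),
$$\mathcal G_{1-\bar f,\bar fN}\circ\mathcal A=\mathcal A\circ\mathcal G_{1-\bar f,0}.$$
When $E$ is ignored, the attack is thus equivalent to the honest line, with the rotation $\theta$ and the extra loss $\mathcal G_{\kappa'/\kappa,0}$ inserted before the amplifier.

Let $J'\le X+J$ be the total number of photons lost before the amplifier in this equivalent circuit, and put $W_0=j_0+t$. By (12), it suffices to bound $\mathbb P(J'\le W_0,\ S_A=\perp)$.

For fixed $\theta$, dilate the combined loss and rotation by
$$V':\ a_j^\dagger\mapsto e^{i\theta}\sqrt{\kappa'}\,a_j^\dagger+e^{-i\theta\kappa/(1-\kappa)}\sqrt{1-\kappa'}\,l_j^\dagger ,$$
so that $J'$ is the photon number of the modes $l_j$. On inputs with exactly $W$ photons, $V^\dagger V'=\lambda^W\mathbf 1$, where
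$$\lambda=e^{i\theta}\sqrt{\kappa\kappa'}+e^{-i\theta\kappa/(1-\kappa)}\sqrt{(1-\kappa)(1-\kappa')}=1+O\big(\theta^2+(\kappa-\kappa')^2\big).$$
The estimate holds because both first derivatives vanish at $(\theta,\kappa')=(0,\kappa)$. Since $|\lambda|\le1$, we have $\|V-V'\|^2\le2W|1-\lambda|$ on such inputs.

Let $\Pi_0$ project onto at most $W_0$ photons in the modes $l_j$. If $W\ge2W_0/(1-\kappa)$, then $\|\Pi_0V\|^2$ and $\|\Pi_0V'\|^2$ are $O(1/T)$ on the $W$-photon inputs, by Chebyshev's inequality. All these operators preserve the total photon number, so
$$\|\Pi_0(V-V')\|^2=O\big(T\theta^2+T(\kappa-\kappa')^2+1/T\big).$$
The average of the right side over $\theta$ is $o(1)$. Since $V$ describes the honest execution, $\mathbb P(J'\le W_0,\ S_A=\perp)\le\epsilon_n+o(1)$. This proves (13).

**4. A statistic built from the protocol.** For a fixed seed $r$, the distillation is a local measurement with classical communication. Its POVM element for transcript $c$ and outputs $k,k'$ is therefore a product $M^{A,r}_{c,k}\otimes M^{B,r}_{c,k'}$. We absorb operation (c) into Bob's element.

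Given $r$, consider the subnormalized state of $A$ and the amplifier input on the event $\mathsf{Low}$, including the random rotation $\theta$. Let $\tilde\omega^r$ be its projection onto $X\le t$. By (12) and the gentle measurement lemma, this projection changes the state by $o(1)$ in trace norm, on average over $r$. For $k\in\mathcal S$, put
$$\varphi^r_{c,k}=\operatorname{tr}_A\big[(M^{A,r}_{c,k}\otimes\mathbf 1)\,\tilde\omega^r\big],\qquad \gamma_r(c,k)=e^{-K_0}\operatorname{tr}\big(\varphi^r_{c,k}\big)\operatorname{tr}\big(M^{B,r}_{c,k}\,\rho_{(1-\bar f)N}^{\otimes n}\big).$$

Apply Lemma 1, with strength $\bar f$, to each nonzero $\varphi^r_{c,k}$ after normalization. This gives functions $h^r_{c,k}$ and a common constant $L$. Define
$$h_{c,k}=\sum_r\lambda_r\,h^r_{c,k},\qquad \lambda_r=\frac{\sqrt{\gamma_r(c,k)}}{\sum_{r'}\sqrt{\gamma_{r'}(c,k)}},$$
with $h_{c,k}=1$ if all the $\gamma_r(c,k)$ vanish. Each $h_{c,k}$ has mean one under the idle law of $Z$, and it does not depend on the value of the seed. Let
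$$\pi(c,k)=\mathbb P\big(\mathsf{Low},\ C=c,\ S_A=S_B=k,\ h_{c,k}(Z)\le n\big).$$
We bound $\sum_{c,k}\pi(c,k)$ from both sides.

**5. Lower bound.** Put $u_0=nN+\frac s2\sqrt{nNG}$, and consider the event
$$\mathsf{Quiet}=\{U\le u_0,\ h_{C,S}(Z)\le n\}.$$
If $x$ photons enter the amplifier, the total output count is $x$ plus a sum of $n+x$ independent geometric variables, each of mean $N$ and variance $NG$. This count is stochastically increasing in $x$ and has mean $nN+Gx$. Moreover, $GT=s\sqrt{nNG}$ and $v=o(\sqrt n)$.

The central limit theorem therefore shows that $U\le u_0$ has probability $\Phi(s/2)+o(1)$ when Alice is idle. With (12), it also shows that, when she is active,
$$\mathbb P(\mathsf{Low}^c,\ U\le u_0)\le\Phi(-s/2-\xi s)+o(1).\tag{14}$$

In the state $\rho_S^{\rm unif}\otimes\rho_C^{\rm unif}\otimes\rho_E^0$, Markov's inequality bounds the probability of $h_{C,S}(Z)>n$ by $1/n$. So $\mathsf{Quiet}$ has probability $\Phi(s/2)+o(1)$ in that state. Secrecy and covertness place $\sigma_{SCE}$ within $\delta+\epsilon_n$ of it in trace norm. In the actual execution, therefore,
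$$\mathbb P(\mathsf{Quiet})\ge\Phi(s/2)-\delta/2-o(1)=\Phi(-s/2)-o(1).$$
Subtracting (13), (14) and the probability that $S_A\neq S_B$ gives
$$\sum_{c,k}\pi(c,k)\ge\Phi(-s/2)-\Phi(-s/2-\xi s)-o(1).\tag{15}$$
The right side tends to a positive constant.

**6. Upper bound.** Let $\tilde\pi$ be defined like $\pi$, but from the projected states $\tilde\omega^r$. Then $\sum_{c,k}|\pi-\tilde\pi|=o(1)$.

Where $h_{c,k}\le n$, we have $1\le n/(\lambda_rh^r_{c,k})$. By (3), the seed $r$ contributes at most $nL\gamma_r/\lambda_r$ to $\tilde\pi(c,k)$, and it contributes nothing if $\gamma_r=0$. Hence
$$\tilde\pi(c,k)\le nL\Big(\sum_r\sqrt{\gamma_r(c,k)}\Big)^2.\tag{16}$$

Let $p(c)=\mathbb P(C=c)$. We have $\pi(c,k)\le\mathbb P(C=c,S=k)$, and by secrecy the latter distribution is within $\epsilon_n$ of $p(c)e^{-K}$ in $\ell^1$. Using $\min\{x,y\}\le\sqrt{xy}$ and (16),
$$\sum_{c,k}\pi(c,k)\le\sum_{c,k}\min\{\tilde\pi(c,k),\,p(c)e^{-K}\}+o(1)\le\sqrt{nLe^{-K}}\sum_{r,c,k}\sqrt{p(c)\,\gamma_r(c,k)}+o(1).$$

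Put
$$a_r(c)=\sum_k\operatorname{tr}\varphi^r_{c,k},\qquad b_r(c)=\sum_k\operatorname{tr}\big(M^{B,r}_{c,k}\,\rho^{\otimes n}_{(1-\bar f)N}\big).$$
Applying the distillation POVM to the product $\tilde\omega^r_A\otimes\rho_{(1-\bar f)N}^{\otimes n}$ shows that $\sum_ca_r(c)b_r(c)\le1$. Cauchy–Schwarz, first in $k$ and then in $c$, gives
$$\sum_{c,k}\sqrt{p(c)\,\gamma_r(c,k)}\le e^{-K_0/2}\sum_c\sqrt{p(c)\,a_r(c)\,b_r(c)}\le e^{-K_0/2}.$$
Summing over the $e^{K_0}$ seeds, we obtain
$$\sum_{c,k}\pi(c,k)\le\sqrt{nL\,e^{K_0-K}}+o(1).\tag{17}$$

Together, (15) and (17) give $K-K_0\le\log L+\log n+O(1)$. The logarithm in (2) is at least $\log(G/N)>0$, so the last two terms are negligible. Since $t\le(1+3\xi)T$ and $\xi$ is arbitrary, (2) follows. ∎

## Appendix B: Proof of Lemma 1

We use Borell's reverse hypercontractive inequality [20]. It states that the Ornstein–Uhlenbeck operator with correlation $\varrho$ satisfies $\|T_\varrho F\|_{q}\ge\|F\|_p$ for $F\ge0$, $q<p<1$ and $\varrho^2\le(1-p)/(1-q)$. We need only the case $p=0$, $q=-1$, $\varrho^2=\frac12$. For independent $v,v'\sim\mathcal{CN}(1)$, this case reads
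$$\mathbb E_v\Big[\frac1{\mathbb E_{v'}F(v+v')}\Big]\le\exp\big(-\mathbb E\log F(v+v')\big).\tag{18}$$

Write $\varphi=\sum_iP_i(a^\dagger)|0\rangle\langle0|P_i(a^\dagger)^\dagger$, a finite sum in which each $P_i$ is a polynomial of degree at most $t$ in $n$ variables.

**1. Domination by coherent states.** We first show that, with $\beta\sim\mathcal{CN}(N)$,
$$\mathcal A^{\otimes n}(\varphi)\le\mathbb E\Big[\sum_i\big|P_i\big(\sqrt G\,\bar\beta/N\big)\big|^2\ |\beta\rangle\langle\beta|\Big].\tag{19}$$
It suffices to treat a single polynomial $P$.

The isometric extension of the amplifier, with output modes $b_j$ and environment modes $e_j$, maps the vacuum to $\Psi_N^{\otimes n}$ and maps $a_j^\dagger$ to $\sqrt G\,b_j^\dagger-\sqrt N\,e_j$. The operators $b_j^\dagger$ and $e_j$ commute, and $e_j\Psi_N=\sqrt{N/G}\,b_j^\dagger\Psi_N$. The output vector is thus $P(b^\dagger/\sqrt G)\Psi_N^{\otimes n}$. Since $\rho_N^{\otimes n}=\mathbb E|\beta\rangle\langle\beta|$, the output state is
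$$\mathbb E\big[P(b^\dagger/\sqrt G)\,|\beta\rangle\langle\beta|\,P(b^\dagger/\sqrt G)^\dagger\big].$$

Let $|\psi\rangle$ be a vector with finitely many photons. Define the polynomials $u(\beta)=\langle\psi|e^{\beta\cdot b^\dagger}|0\rangle$ and $u_1=P(\partial/\sqrt G)u$. Use the inner product $(u_2,u_3)=\mathbb E[e^{-|\beta|^2}\bar u_2u_3]$, whose Lebesgue density is proportional to $e^{-G|\beta|^2/N}$. The expectations of the two sides of (19) in $|\psi\rangle$ are $\|u_1\|^2$ and $\|P(\sqrt G\bar\beta/N)u\|^2$.

Because $u_1$ is holomorphic, integration by parts replaces each $\partial_j$ acting on $u$ by multiplication by $G\bar\beta_j/N$. Therefore
$$\|u_1\|^2=\big(u_1,\ P(\sqrt G\bar\beta/N)\,u\big)\le\|u_1\|\ \|P(\sqrt G\bar\beta/N)\,u\| .$$
Such vectors $|\psi\rangle$ are dense, which proves (19).

**2. The function $h_\varphi$.** Define
$$F(z)=\sum_i\Big|P_i\Big(\frac{\sqrt G}{N\sqrt f}\,\bar z\Big)\Big|^2,\qquad H(z)=\mathbb E\,F(z+v')>0 .$$
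The logarithm of a sum of squared moduli of holomorphic functions is subharmonic, and complex conjugation of the argument preserves subharmonicity. Since $v+v'$ is rotation invariant, $\mathbb E\log F(y+v+v')\ge\log F(y)$ for every $y\in\mathbb C^n$. Applying (18) to $F(y+\cdot)$ gives
$$F(y)\ \mathbb E\Big[\frac1{H(y+v)}\Big]\le1.\tag{20}$$

On the input $|\beta\rangle$, the tap transmits $|\sqrt{1-f}\beta\rangle$ and produces the outcome $z=\sqrt f\beta+v$. The weight of $|\beta\rangle\langle\beta|$ in (19) is $F(\sqrt f\beta)$. The tap is a positive map for each outcome, so (19) and (20) give
$$\int\frac{\Gamma_z(\varphi)}{H(z)}\,dz\le\mathbb E\Big[\frac{F(\sqrt f\beta)}{H(\sqrt f\beta+v)}\ \big|\sqrt{1-f}\beta\big\rangle\big\langle\sqrt{1-f}\beta\big|\Big]\le\rho_{(1-f)N}^{\otimes n}.$$

Let $\bar H$ be the mean of $H$ under $\mathcal{CN}(1+fN)$. It equals the mean of $F$ under $\mathcal{CN}(2+fN)$. Distinct monomials are orthogonal under $\mathcal{CN}(x)$, and $\mathbb E|z^\alpha|^2=\alpha!\,x^{|\alpha|}$, while $\|(a^\dagger)^\alpha|0\rangle\|^2=\alpha!$. If $p_k$ is the probability that $\varphi$ has $k$ photons, it follows that
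$$\bar H=\sum_{k\le t}p_k\Big(\frac{G(2+fN)}{fN^2}\Big)^k\le L,$$
because the base exceeds one. The function $h_\varphi=H/\bar H$ satisfies (3). ∎

## Appendix C: Two Results on Hashing

A family of functions into $\mathcal Z$ is *two-universal* if, for a uniformly chosen member $F$, any two distinct inputs collide with probability at most $1/|\mathcal Z|$.

**Proposition 1** ([2, Theorem 5.5.1]). *Let $\rho_{XE}=\sum_x|x\rangle\langle x|\otimes\rho_x$ be subnormalized, and let $F$ be drawn independently from a two-universal family. For every state $\sigma_E$ whose support contains that of $\rho_E$,*
$$\big\|\rho_{F(X)FE}-\rho^{\rm unif}_{\mathcal Z}\otimes\rho_F^{\rm unif}\otimes\rho_E\big\|_1\le\Big(|\mathcal Z|\sum_x\operatorname{tr}\big(\rho_x^2\sigma_E^{-1}\big)\Big)^{1/2}.$$
*If $\rho_x\le e^{-H}\sigma_E$ for all $x$, the right side is at most $(|\mathcal Z|e^{-H})^{1/2}$.*

The cited theorem has $\operatorname{tr}(\rho_x\sigma_E^{-1/2}\rho_x\sigma_E^{-1/2})$ on the right, which is no larger by Cauchy–Schwarz. To pass to infinite-dimensional $E$, compress to the first $d$ eigenvectors of $\sigma_E$ and let $d\to\infty$. The compression does not increase the right side.

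**Proposition 2** ([21, Theorem 1 and its proof], with [22, Theorem 9] and duality). *Consider $\ell'$ independent copies of a classical-quantum state $\rho_{YA}$ in which $Y$ takes $q$ values. Let $\epsilon\in(0,\frac12)$. There is a constant $c_q$, depending only on $q$, with the following property. If $\ell'\ge c_q\log(1/\epsilon)$, then $Y^{\ell'}$ can be recovered with error probability at most $\epsilon$ from $A^{\ell'}$ and a two-universal hash of $Y^{\ell'}$ into bit strings of length at least*
$$\ell'\,\mathbb H(Y|A)+c_q\sqrt{\ell'\log(1/\epsilon)}\quad\text{nats}.$$

The cited results assume finite dimension, but their constants do not depend on $\dim A$. They apply here after truncating each stored mode at a large photon number, which changes $\mathbb H(Y|A)$ by an arbitrarily small amount.
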